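\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide}

\begin{document}

\begin{center}
{\large\bf On the Exactly Optimal Strategy for a BSC with Noiseless\\
Feedback and at Most Five Messages}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
{\bf Abstract}--One of $M$ messages is sent in a fixed time $n$ over a binary
symmetric channel with noiseless feedback. For $M\le5$ we prove that the
following rule gives exactly the minimal average error probability: at every
instant, the most probable and the third most probable messages use one input
symbol, and all other messages use the other. The rule is optimal for every $n$,
every crossover probability and every prior. For $M\ge6$ no rule based only on
the ranking of the messages has this property. For three, four and five
equiprobable messages we evaluate the minimal error probability up to a factor
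$1+o(1)$. For $M\le4$ the rule is optimal on every binary-input symmetric channel.

{\it Key words:} noiseless feedback, optimal code, finite blocklength, exact
asymptotics.
\end{quotation}

\section{Introduction and Main Results}

One of the messages $\theta_1,\ldots,\theta_M$, having prior probabilities
$\pi_i>0$, is to be sent in $n$ uses of ${\rm BSC}(p)$, where $0<p<1/2$ and
$q=1-p$. The transmitter sees all past outputs. A {\it strategy} assigns to every
output block $y^k$, $0\le k<n$, a set $A\subseteq\{1,\ldots,M\}$, called the
{\it question}. The next input is $1$ if the index of the true message is in $A$,
and $0$ otherwise. Every deterministic feedback encoder has this form, and
randomization cannot reduce the average error probability.

Define the {\it score} $s_i(y^k)$ as $\log_{q/p}\pi_i$ plus the number of instants
at which the output agreed with the symbol assigned to $\theta_i$. The joint
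probability of $\theta_i$ and $y^k$ is $p^k(q/p)^{s_i(y^k)}$. Hence, for the best
decoder,
\begin{equation}\label{pc}
1-P_{\rm e}=p^n\sum_{y^n}(q/p)^{\max_i s_i(y^n)}.
\end{equation}
For equiprobable messages, let $P_{\rm e}(M,n,p)$ be the minimum of $P_{\rm e}$
over all strategies.

Most work on this problem concerns the exponent of $P_{\rm e}$
\cite{Ber,Zig,Bur88,Bur22}. For fixed $M\ge3$ it equals $-\ln\lambda$, where
$$
\lambda=p^{1/3}q^{2/3}+p^{2/3}q^{1/3};
$$
see Berlekamp \cite{Ber} and Burnashev \cite{Bur22}. Zong \cite{Zong} has recently
characterized the exponent for all finite channels by means of a limit of games.

An exponent does not tell us which strategy is best. To our knowledge, a strategy
optimal for every $n$ has been known only for $M\le3$. For three messages one
opposes the most probable message to the other two \cite[Theorem 2]{Bur22}. This
also follows from a theorem of Casta\~n\'on \cite{Cas} on search with questions
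about one location at a time, since every nontrivial partition of three messages
has a one-element part. For $M\ge4$ that is no longer so.

A {\it ranking} of the messages lists them in nonincreasing order of score, that
is, of posterior probability. Ties may be broken arbitrarily. The
{\it $\{1,3\}$-rule} asks at every instant the question formed by the messages of
ranks $1$ and $3$ (only rank $1$ if $M\le2$). Our main result is the following.

\medskip
{\bf Theorem 1.} {\it Let $M\le5$. For every $n$ and all real initial scores, the
$\{1,3\}$-rule maximizes
$$
N(t)=\#\bigl\{y^n:\ \max_i s_i(y^n)\ge t\bigr\}
$$
over all strategies, simultaneously for all real $t$. In particular, it minimizes
$P_{\rm e}$ for every $n$, every $p$ and every prior.}
\medskip

Knowing the best strategy, we can find the constant in front of $\lambda^n$.

\medskip
{\bf Theorem 2.} {\it Put $\kappa=(q/p)^{1/3}+1+(p/q)^{1/3}$. For fixed $p$ and
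$n\to\infty$,
\begin{equation}\label{asym}
\frac{P_{\rm e}(3,n,p)}{\lambda^n}\to\frac{\kappa}{9},\qquad
\frac{P_{\rm e}(4,n,p)}{\lambda^n}\to\frac{\kappa}{3},\qquad
\frac{P_{\rm e}(5,n,p)}{\lambda^n}\to\frac{\kappa(\kappa+12)}{15}.
\end{equation}}

Five is the largest number of messages for which the ranking alone determines an
optimal question, even if the rule may depend on $p$ and on the remaining time.

\medskip
{\bf Theorem 3.} {\it Let $M\ge6$, $n=5$ and $0<p<1/2$. There are two priors such
that no set of ranks is an optimal first question for both.}
\medskip

For four messages the channel can be more general. A memoryless channel with
inputs $0,1$ and output densities $w_0,w_1$ with respect to a $\sigma$-finite
measure $\mu$ is {\it symmetric} if some $\mu$-preserving involution of the
outputs interchanges $w_0$ and $w_1$. The Gaussian channel with inputs $\pm1$ is
an example.

\medskip
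{\bf Proposition.} {\it For $M\le4$, every binary-input symmetric channel, every
prior and every $n$, each of the sets of ranks $\{1,3\}$ and $\{1,4\}$ is an
optimal question at every instant} ({\it absent ranks are omitted}).
\medskip

We do not know whether the $\{1,3\}$-rule is optimal for five messages on all
symmetric channels, and we do not find the best strategy for $M\ge6$.

{\it Remark 1}. The best question need not be the one with probability closest to
$1/2$. Take $p=1/7$, $n=3$ and the prior $(0.6,0.1,0.1,0.1,0.1)$. Up to a shift,
the scores are $(1,0,0,0,0)$. The $\{1,3\}$-rule gives $N(3)=8$, whereas starting
with the better balanced question $\{1\}$ gives $N(3)\le7$.

{\it Remark 2}. Theorem 1 also covers adversarial errors. Suppose that at most
$r_i$ errors occur when $\theta_i$ is sent, and take the $r_i$ as initial scores.
Error-free decoding is possible exactly when
$N(n)=\sum_i\sum_{j\le r_i}\binom nj$. So for $M\le5$ the $\{1,3\}$-rule corrects
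the errors whenever any strategy does.

{\it Remark 3}. The rule itself has appeared in prediction with expert advice.
For zero initial scores, $2^{-n}\sum_{y^n}\max_is_i(y^n)-n/2$ is the regret forced
by an adversary who rewards either the experts in $A$ or the others, with equal
probabilities. For four experts the $\{1,3\}$-rule is the comb strategy of Gravin,
Peres and Sivan \cite{GPS}, whose optimality in the diffusion limit with finite
horizon was proved in \cite{BEZ}. For five experts the rule was found numerically
by Chase \cite{Chase} and by Calder, Drenska and Mosaphir \cite{CDM}. We also
recall 2026 preprints of Calder and Drenska and of Bayraktar, Ekren and
Kolliopoulos that solve the limiting five-expert equation, partly with computer
assistance. We quote these from memory and claim nothing new about that limit.
Those results concern the mean of the largest score as $n\to\infty$.Theorem 1 concerns its whole distribution at each finite $n$, which is what
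\eqref{pc} requires.

{\it Remark 4}. In \cite{Bur22} the bound $P_{\rm e}(3,n,p)\ge c\lambda^n$ is
stated with $c=1/2$, while the last line of its proof has $c=1/3$. Since
$\kappa\to3$ as $p\to1/2$, formula \eqref{asym} shows that no $c>1/3$ is valid
for all $p$. Our proofs use no result of \cite{Bur22}.

\medskip
The Proposition is proved in \S\,2 by interchanging two consecutive questions.
For five messages this is not enough. In \S\,3 we exhibit five inequalities which
together survive one step of the $\{1,3\}$-rule and which include its optimality.
Such invariant families are a standard tool in dynamic programming \cite{Koole};
the difficulty is to find one. In \S\,4 we describe the states reached by the rule
and find an explicit eigenfunction on them. It yields Theorem 2 in \S\,5.
Theorem 3 is proved in the Appendix.

\section{Proof of Proposition}

We may take $M=4$ by allowing zero probabilities. For $x\in[0,\infty)^4$, let
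$x^{A,y}$ have coordinates $x_iw_1(y)$ for $i\in A$ and $x_iw_0(y)$ for
$i\notin A$. Put
$$
\mathcal T_AU(x)=\int U(x^{A,y})\,\mu(dy).
$$
These operators are monotone and commute. By the symmetry of the channel,
$\mathcal T_A=\mathcal T_{\bar A}$, where $\bar A$ is the complement of $A$. The
maximal probability of correct decoding with prior $x$ is $U_n(x)$, where
$U_0(x)=\max_ix_i$ and $U_{n+1}=\max_A\mathcal T_AU_n$.

The Proposition says that a partition into two pairs is optimal whenever it
separates the first two messages of some ranking. With one use remaining this is
true, because
$$
\mathcal T_AU_0(x)=\int\max\Bigl\{w_1\max_{i\in A}x_i,\
w_0\max_{i\notin A}x_i\Bigr\}\,d\mu
$$
is a symmetric nondecreasing function of the two inner maxima (an empty maximum
is $0$).

Assume the statement with $n$ uses remaining, and let
$x_1\ge x_2\ge x_3\ge x_4$. A question $A$ preserves the order inside $A$ and
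inside $\bar A$. After it, the first two messages can therefore be taken to be
either the first two of one part or the leaders of the two parts. The table lists
these pairs and a question $D$ that separates each of them.
$$
\begin{array}{c|cccccccc}
A&13&14&12&1&2&3&4&\varnothing\\\hline
\text{pairs}&13,24,12&14,23,12&12,34,13&12,23&12,13&12,13&12,14&12\\
D&14&13&14&13&14&14&13&13
\end{array}
$$
By the induction hypothesis, $D$ is optimal after $A$ whatever the output. Thus
$$
\mathcal T_AU_n(x)=\mathcal T_A\mathcal T_DU_{n-1}(x)
=\mathcal T_D\mathcal T_AU_{n-1}(x)\le\mathcal T_DU_n(x).
$$
The first two columns show that $\{1,3\}$ and $\{1,4\}$ are equally good, and the
other columns show that no question is better. $\triangle$

\section{Proof of Theorem 1}

For $A\subseteq\{1,\ldots,5\}$ let $e_A$ be its indicator vector; we write
$e_{13}$ for $e_{\{1,3\}}$, and so on. Call $s\in\mathbb Z^5$ {\it ordered} if
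$s_1\ge\ldots\ge s_5$. For $U:\mathbb Z^5\to\mathbb R$ put
$$
T_AU(s)=U(s+e_A)+U(s+e_{\bar A}).
$$
If $U$ is symmetric in its five arguments, let $TU$ be the symmetric function that
equals $T_{13}U$ at ordered points. Thus $T$ is one step of the $\{1,3\}$-rule.
For $i\ne j$ put
$$
c_{ij}(s)=U(s+e_i)+U(s+e_j)-U(s)-U(s+e_{ij}).
$$

Denote by $\mathcal K$ the class of symmetric functions $U$ with the following
five properties.

(a) $T_{13}U(s)\ge T_AU(s)$ for all ordered $s$ and all $A$.

(b) $c_{ij}(s)\ge0$ for all $s$ and all $i\ne j$.

(c) If $i,j,k$ are distinct, $s_i\ge s_j$ and $\min\{s_j,s_k\}=\min_ls_l$, then
$c_{ik}\ge c_{jk}$, that is,
$$
U(s+e_i)+U(s+e_{jk})\ge U(s+e_j)+U(s+e_{ik}).
$$

(d) If $s_4=s_5=\min_ls_l$ and $1\le i<j\le3$, then
$c_{ij}+c_{45}\ge c_{i4}+c_{j5}$, that is,
$$
U(s+e_{i4})+U(s+e_{j5})\ge U(s+e_{ij})+U(s+e_{45}).
$$

(e) If $s$ is ordered and $s_4=s_5$, then $c_{13}+c_{24}\ge c_{14}+c_{23}$, that is,
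$$
U(s+e_{14})+U(s+e_{23})\ge U(s+e_{13})+U(s+e_{24}).
$$

{\bf Lemma 1.} {\it If $f$ is nondecreasing, then $U(s)=f(\max_is_i)$ belongs to
$\mathcal K$.}

{\it Proof.} Let $m=\max_is_i$ and $B=\{i:s_i=m\}$. The value $T_AU(s)$ is
$2f(m+1)$ if $A$ splits $B$, and $f(m+1)+f(m)$ otherwise. This gives (a).
Further, $c_{ij}=f(m+1)-f(m)$ if $i,j\in B$, and $c_{ij}=0$ otherwise. This gives
(b) and (c). In (d), either all coordinates are equal or $c_{i4}=c_{j5}=0$. In
(e), either $3\notin B$ and all four $c$'s vanish, or $s_1=s_2$ and equality holds
by symmetry. $\triangle$

\medskip
{\bf Lemma 2.} {\it If $U\in\mathcal K$, then $V=TU\in\mathcal K$.}

{\it Proof.} By (a) for $U$ we have $V=\max_AT_AU$. Say that $A$ {\it serves} a
point if it consists of ranks $1$ and $3$ in some ranking of that point. Then
$V=T_AU$ there. This gives the following principle for the inequalities (b)--(e),
each written with two values on each side of the sign $\ge$.

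\begin{quote}
{\it Transfer.} If one set $A$ serves both points on the right-hand side, then
the inequality for $V$ at $s$ follows from the same inequality, with the same
indices, for $U$ at $s+e_A$ and at $s+e_{\bar A}$.
\end{quote}
Indeed, $V=T_AU$ on the right and $V\ge T_AU$ on the left.

Two points have a common ranking unless some two coordinates are in opposite
strict orders at them. Hence, for disjoint $B$ and $C$,
\begin{equation}\label{common}
\begin{gathered}
s+e_B\ \text{and}\ s+e_C\ \text{have a common ranking,}\\
\text{unless}\ s_i=s_j\ \text{for some}\ i\in B,\ j\in C.
\end{gathered}
\end{equation}

By symmetry it suffices to check (a)--(e) for $V$ at ordered $s$. The class
$\mathcal K$ is invariant under a common shift of all arguments, so in explicit
formulas we take $s_5=0$. In (c) we may assume $s_i>s_j$, since otherwise it is an
equality.

\medskip
{\it Step 1: property} (b). The points $s$ and $s+e_{ij}$ have a common ranking by
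\eqref{common}, and transfer applies.

\medskip
{\it Step 2: property} (a), {\it when $A$ separates no pair $i<j$ with $s_i=s_j$
and $i\le3$.} The points $s+e_A$ and $s+e_{\bar A}$ are ordered, up to an
interchange of coordinates $4$ and $5$. So $\{1,3\}$ serves both, and
$$
T_AV(s)=T_AT_{13}U(s)=T_{13}T_AU(s)\le T_{13}V(s).
$$

{\it Step 3: properties} (c) {\it and} (d), {\it when $s_3>s_5$.} First let
$s_4>s_5$, so that only (c) is at issue. One of $j,k$ equals $5$, and hence
$s_j\ne s_k$. By \eqref{common}, $s+e_j$ and $s+e_{ik}$ have a common ranking.
Adding a vector of zeros and ones leaves coordinate $5$ minimal and leaves
$s_i\ge s_j$. Hence transfer applies.

Now let $s_3>s_4=s_5$. In both (c) and (d), coordinates $4,5$ can be ranked last
at both right-hand points. The first three coordinates have a common ranking at
these points. For (d) this is clear from \eqref{common}. For (c) it holds because
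$s_i>s_j$ and at most one of $j,k$ lies in $\{1,2,3\}$. Thus one set
$A\subset\{1,2,3\}$ serves both points. At $s+e_A$ and $s+e_{\bar A}$ coordinates
$4,5$ are still equal and minimal, so transfer applies.

\medskip
{\it Step 4: property} (e). If $s_1=s_2$ or $s_3=s_4$, it is an equality. If
$s_1>s_2>s_3>s_4$, then $s+e_{13}$, $s+e_{24}$ and $s+e_{245}$ are ordered, and
transfer applies with $A=\{1,3\}$. There remains $s=(a,b,b,0,0)$ with $a>b\ge1$.
We need
$$
V(a{+}1,b,b,1,0)+V(a,b{+}1,b{+}1,0,0)\ge V(a{+}1,b{+}1,b,0,0)+V(a,b{+}1,b,1,0).
$$
All four points are ordered. After substituting $V=T_{13}U$ and using the symmetry
of $U$, this becomes the sum of
{\small
\begin{align*}
U(a{+}2,b{+}1,b,1,0)+U(a{+}1,b{+}2,b{+}1,0,0)
&\ge U(a{+}2,b{+}1,b{+}1,0,0)+U(a{+}1,b{+}2,b,1,0),\\
U(a{+}1,b{+}1,b,2,1)+U(a,b{+}2,b{+}1,1,1)
&\ge U(a{+}1,b{+}1,b{+}1,1,1)+U(a,b{+}2,b,2,1),\\
U(a{+}1,b{+}2,b,1,0)+U(a{+}1,b{+}1,b{+}1,1,1)
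&\ge U(a{+}1,b{+}1,b{+}1,1,0)+U(a{+}1,b{+}2,b,1,1).
\end{align*}}
The first two lines are (e) at $(a+1,b+1,b,0,0)$ and at $(a,b+1,b,1,1)$. The third
is (c) at $(a+1,b+1,b,1,0)$ with $(i,j,k)=(2,3,5)$.

\medskip
{\it Step 5: property} (d) {\it at $s=(a,b,0,0,0)$.} If $s_j=0$, it is an
equality. So let $(i,j)=(1,2)$ and $b\ge1$. Step 2 with $A=\{1,2\}$ gives
$$
V(s+e_{13})+V(s+e_{245})\ge V(s+e_{12})+V(s+e_{345}).
$$
At $s+e_5$ only two coordinates are minimal. So Step 3 gives (c) for $V$ at that
point, with indices $(2,4,3)$:
$$
V(s+e_{25})+V(s+e_{345})\ge V(s+e_{45})+V(s+e_{235}).
$$
Add the two inequalities. Since $V(s+e_{235})=V(s+e_{245})$ and
$V(s+e_{13})=V(s+e_{14})$, we obtain (d).

\medskip
{\it Step 6: property} (c) {\it at $s=(a,b,0,0,0)$.} Write $c^V_{ij}$ for the
differences formed from $V$ at $s$. By symmetry in the last three coordinates, it
suffices to prove
\begin{equation}\label{chain}
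c^V_{12}\ge c^V_{13}\ge c^V_{23}\ge c^V_{34}.
\end{equation}
If $a=0$, these are equalities. If $a>b=0$, the outer two are equalities, and the
middle one reads
$$
V(a+1,0,0,0,0)+V(a,1,1,0,0)\ge V(a,1,0,0,0)+V(a+1,1,0,0,0).
$$
After substituting $V=T_{13}U$, it becomes the sum of
\begin{align*}
U(a+2,1,0,0,0)+U(a+1,1,0,1,1)&\ge U(a+1,1,0,1,0)+U(a+2,1,0,0,1),\\
U(a+1,2,1,0,0)+U(a,2,1,1,1)&\ge U(a,2,1,1,0)+U(a+1,2,1,0,1).
\end{align*}
These are (c) with indices $(1,4,5)$ at $(a+1,1,0,0,0)$ and at $(a,2,1,0,0)$.

Now let $b\ge1$. We prove the inequalities of \eqref{chain} from right to left.

For the last one, put $i=2$ if $a>b$, and $i=1$ if $a=b$. We need
$$
V(s+e_i)+V(s+e_{34})\ge V(s+e_3)+V(s+e_{i3}),
$$
and all four points are ordered. Let $v=(a+1,b)$ and $w=(a,b+1)$. Let $v',w'$ be
these pairs with the $i$th entry increased by $1$. The inequality becomes
\begin{multline*}
U(v',1,0,0)+U(w',1,1,0)+U(v,2,1,0)+U(w,2,1,1)\\
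\ge U(v,2,0,0)+U(w,1,1,1)+U(v',2,0,0)+U(w',1,1,1).
\end{multline*}
It is the sum of
\begin{align*}
U(v',1,0,0)+U(v,2,1,0)&\ge U(v,2,0,0)+U(v',1,1,0),\\
U(w',1,1,0)+U(w,2,1,1)&\ge U(w,2,1,0)+U(w',1,1,1),\\
U(v',1,1,0)+U(w,2,0,1)&\ge U(v',2,0,0)+U(w,1,1,1).
\end{align*}
The first line is (c) at $(v,1,0,0)$ with indices $(i,3,4)$. The second is (c) at
$(w,1,1,0)$ with indices $(i,3,5)$. The third is (d) at $(w,1,0,0)$ with $j=3$,
because $v'$ is, up to order, the pair $w$ with one entry increased by $1$.

The middle inequality of \eqref{chain} is an equality if $a=b$. If $a>b$, the
points $s+e_2$ and $s+e_{13}$ are ordered. By transfer we need $c_{13}\ge c_{23}$
for $U$ at $(a,b+1,0,1,1)$ and at $(a+1,b,1,0,0)$. At the first point this is (c).
At the second, (e) and (c) give $c_{13}-c_{23}\ge c_{14}-c_{24}\ge0$.

Finally, Step 5 and the last inequality of \eqref{chain} give
$c^V_{12}-c^V_{13}\ge c^V_{23}-c^V_{34}\ge0$.

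\medskip
{\it Step 7: the remaining cases of} (a). Here $A$ separates two equal
coordinates, the smaller index being $l\le3$. Permuting equal coordinates, we may
assume that they are $l$ and $l+1$. The set $\{1,3\}$ separates them too. Let
$i<j<5$ and $5$ be the other three indices. Of these, $\{1,3\}$ contains only $i$.
Put $x=s+e_l$. By the symmetry of $V$,
$$
T_{13}V(s)=V(x+e_i)+V(x+e_{j5}),\qquad T_AV(s)=V(x+e_B)+V(x+e_C),
$$
where $B,C$ is the partition of $\{i,j,5\}$ induced by $A$, named so that
$|B|\le1$. We have $x_i\ge x_j\ge x_5$, and $x_5$ is minimal. For $B=\{i\}$ the two
sums coincide. For $B=\{j\}$ and $B=\{5\}$, the required inequality is (c) for $V$
at $x$, with indices $(i,j,5)$ and $(i,5,j)$ respectively. For $B=\varnothing$ it
is $c^V_{ij}(x)+c^V_{i5}(x+e_j)\ge0$, which holds by Step 1. $\triangle$

\medskip
We can now prove Theorem 1. If $M<5$, add messages whose scores are more than $n$
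below all the others. They affect neither $N(t)$ nor the ranks of the original
messages. So let $M=5$.

Let $U_0(s)$ be the indicator of $\max_is_i\ge0$, and put $U_k=T^kU_0$. By Lemmas 1
and 2, every $U_k$ belongs to $\mathcal K$. Hence
$$
U_{k+1}=TU_k=\max_AT_AU_k.
$$
This is Bellman's equation for maximizing $N(0)$. So the $\{1,3\}$-rule maximizes
$N(0)$ for integer scores, however ties are broken.

For real scores and real $t$, replace $s_i$ by $\lfloor s_i-t\rfloor$. This turns
$N(t)$ into $N(0)$. At every instant, a ranking of the real scores is also a
ranking of these integers. Hence the rule maximizes every $N(t)$. The right-hand
side of \eqref{pc} equals $p^n\ln(q/p)\int(q/p)^tN(t)\,dt$, so the rule minimizes
$P_{\rm e}$. $\triangle$

\section{Markov Diagram of the Optimal Strategy}

In \S\S\,4 and 5 the messages are equiprobable, and we shift the initial scores to
$0$. The operator $T$ denotes one step of the $\{1,3\}$-rule for the number of
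messages under consideration. Put
$$
\xi=(q/p)^{1/3},\qquad\zeta=1/\xi,\qquad u_i=\xi^{s_i},\qquad
\Lambda=\xi+\xi^2=\lambda/p.
$$
With $E(s)=\sum_iu_i^3-\max_iu_i^3$, Theorem 1 gives
\begin{equation}\label{exact}
P_{\rm e}(M,n,p)=\frac{p^n}{M}\,T^nE(0),\qquad M\le5.
\end{equation}

The operator $T_{13}$ multiplies a product $u_iu_ju_k$ of three distinct variables
by $\Lambda$, provided that $\{i,j,k\}$ meets $\{1,3\}$. For $M=4$ every triple
does. So the symmetric function
$$
\sigma(s)=\sum_{i<j<k}u_iu_ju_k
$$
satisfies $T\sigma=\Lambda\sigma$, and for $M=4$ we put $h=\sigma$.

For $M=5$ the triple $\{2,4,5\}$ is an exception, and we have to examine the states
that the rule reaches. Define the {\it type} of an ordered point as
$$
\bigl((s_1-s_2)-(s_3-s_4),\ s_4-s_5\bigr).
$$
The {\it diagram} consists of the ordered points of the five types in the table
below, together with their permutations. Each type is given a number $\eta$. The
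last three columns are used in the proof of Lemma 3, and $\eta'$ denotes the number
in the next row, taken cyclically.
{\small
$$
\begin{array}{c|c|c|c|c}
\text{type}&\eta&s&s+e_{245}\ \text{rearranged}&\text{identity}\\\hline
(0,0)&5+\xi+\zeta&(m,m,0,0,0)&(m+1,m,1,1,0)&\xi(\eta-\xi)=\xi\eta'-1\\
(1,1)&5+2\zeta&(m+1,m,1,1,0)&(m+1,m+1,2,1,1)&\xi(\eta-1)=\eta'-1\\
(-1,0)&3+4\xi&(m,m,1,0,0)&(m+1,m,1,1,1)&\eta-\xi=\xi\eta'-1\\
(1,0)&3+4\zeta&(m+1,m,0,0,0)&(m+1,m+1,1,1,0)&\xi(\eta-1)=\eta'-1\\
(0,1)&5+2\xi&(m,m,1,1,0)&(m+1,m,2,1,1)&\xi(\eta-\xi)=\xi\eta'-1
\end{array}
$$}
For any $s\in\mathbb Z^5$ put
$$
H_\eta(s)=\sigma(s)+(\eta u_1-u_2-u_3)u_4u_5.
$$
Let $h$ be the symmetric function on the diagram that equals $H_\eta(s)$ at each
ordered point $s$, with $\eta$ given by the type of $s$. In particular,
\begin{equation}\label{hzero}
h(0)=13+\xi+\zeta=\kappa+12.
\end{equation}

{\bf Lemma 3.} {\it For $M=5$ the $\{1,3\}$-rule never leaves the diagram, and
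$Th=\Lambda h$ on it.}

{\it Proof.} The monomial $u_2u_4u_5$ cancels in $H_\eta$, so
$T_{13}H_\eta=\Lambda H_\eta$. Let $s$ be an ordered point of the diagram, with
number $\eta$. It suffices to show that each of its two successors $s'$ lies in the
diagram and satisfies $h(s')=H_\eta(s')$.

Consider $s'=s+e_{13}$. If $s_2>s_3$, it is ordered and has the type of $s$. If
$s_2=s_3$, the same is true after interchanging coordinates $2$ and $3$, and this
interchange does not affect $H_\eta$.

Consider $s'=s+e_{245}$. If $s_1>s_2$ and $s_3>s_4$, it is ordered and has the type
of $s$. Otherwise $s$ is, up to a common shift, a point from the third column of
the table. Sorting the first two and the last three coordinates of $s'$ separately
gives the point $s''$ in the fourth column. This preserves $\sigma$ and
$u_3u_4u_5$. Comparing the remaining terms $(\eta u_1-u_2)u_4u_5$, we see that the
equality $H_\eta(s')=H_{\eta'}(s'')$ is the identity in the fifth column. Each of
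these identities follows from $\xi\zeta=1$.

The point $s''$ is ordered and has the type of the next row, with two exceptions.
In the last row with $m=1$, this becomes true after interchanging coordinates $2$
and $3$. In the first row with $m=0$, the point $s'=(0,1,0,1,1)$ is a permutation
of $(1,1,1,0,0)$, which has type $(-1,0)$. There
$$
H_\eta(s')-\sigma(s')=(4+\zeta)\xi^2=(1+4\xi)\xi=h(s')-\sigma(s').\qquad\triangle
$$

Up to a common shift, an ordered point of the diagram is determined by its type,
$s_1-s_2$ and $s_2-s_3$. So \eqref{exact} gives the exact value of
$P_{\rm e}(5,n,p)$ in $O(n^3)$ arithmetic operations.

\section{Proof of Theorem 2}

Let $F_n$ and $G_n$ be the functions $T^nE$ for three and for two messages. Each is
the minimum of $\sum_{y^n}E(s(y^n))$ over all strategies. For ordered $s$ put
$\varphi(s)=u_1u_2u_3$. When there are more coordinates, $F_n$ and $\varphi$ are
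applied to the three largest, and $G_n$ to the two largest. The letter $K$ denotes
constants depending only on $p$.

\medskip
{\bf Lemma 4.} {\it For every $s\in\mathbb Z^3$,
$$
0\le F_n(s)-G_n(s)\le K\Lambda^n\varphi(s),\qquad
\lim_{n\to\infty}\Lambda^{-n}F_n(s)=\frac{\kappa}{3}\,\varphi(s).
$$}

{\it Proof.} Removing a message cannot increase $E$, so $0\le G_n\le F_n$. Also,
$\min\{u_1^3,u_2^3\}\le(u_1u_2)^{3/2}$ gives
$G_n\le(2\xi^{3/2})^n(u_1u_2)^{3/2}=o(\Lambda^n)$.

First let $s_1\ge s_2=s_3$. By the Proposition it is optimal always to oppose the
leader to the other two messages. The two outputs multiply $\varphi$ by $\xi$ and
by $\xi^2$. Hence
$$
F_n(s)=\Lambda^n\varphi(s)\,{\bf E}\bigl[E(S_n)/\varphi(S_n)\bigr],
$$
where $S_n$ is the Markov chain started at $s$ in which the leader gains a point
with probability $\zeta/(1+\zeta)$, and otherwise the other two do.

The two lower scores always differ by at most $1$. So the ordered state is
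determined, up to a shift, by $k=2s_1-s_2-s_3$. A gain of the leader sends $k$ to
$k+2$. The other output sends $k\ge2$ to $k-2$, sends $0$ to $1$, and sends $1$ to
$2$. This chain is irreducible and aperiodic. Its stationary weights, whose sum is
$3/(1-\zeta)$, and the values of $E/\varphi$ are as follows.
$$
\begin{array}{c|ccc}
k&0&2m\ (m\ge1)&2m+1\ (m\ge0)\\\hline
\text{weight}&1&(1+\zeta)\zeta^{m-1}&\zeta^m\\
E/\varphi&2&2\zeta^m&(\xi+\zeta^2)\zeta^m
\end{array}
$$
Thus $E/\varphi$ is bounded on the chain, and its mean converges to
$$
\frac{1-\zeta}{3}\Bigl[2+\frac{2\zeta}{1-\zeta}
+\frac{\xi+\zeta^2}{1-\zeta^2}\Bigr]=\frac{\kappa}{3}.
$$
This proves the lemma when $s_2=s_3$.

For any ordered $s$, the Proposition says that the questions $\{1\}$ and $\{1,3\}$
are equally good:
$$
F_n(s+e_1)+F_n(s+e_{23})=F_n(s+e_2)+F_n(s+e_{13}).
$$
So $F_n(s+e_1)-F_n(s+e_2)$ does not depend on $s_3$ for $s_3\le s_2$. Letting
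$s_3\to-\infty$, we find that it equals $G_n(s+e_1)-G_n(s+e_2)$. Therefore, at an
ordered point with $s_2>s_3$, moving one unit from $s_2$ to $s_1$ does not change
$F_n-G_n$. It does not change $\varphi$ either. Repeating this move reduces the
general case to $s_2=s_3$. $\triangle$

\medskip
Lemma 4 and \eqref{exact} give the first limit in \eqref{asym}. Now let $M=4$ or
$M=5$. For a symmetric function $f$ write
$$
\langle f\rangle_t=\Lambda^{-t}T^tf(0).
$$
Let $g$ be the gap between the third and fourth largest scores, and let $\varphi_r$
equal $\varphi$ where $g=r$ and $0$ elsewhere. At an ordered point,
$\varphi\zeta^g=u_1u_2u_4$. From the formulas for $h$ and $E$ we get
\begin{equation}\label{small}
0\le h-\varphi\le K\varphi\zeta^g,\qquad 0\le E-F_0\le2\varphi\zeta^g.
\end{equation}
By \S\,4, $\langle\varphi\rangle_t\le\langle h\rangle_t=h(0)$.

We first show that $\langle\varphi\rangle_t\to h(0)$. If $g\ge1$, the same three
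messages can be ranked first after either output, so $T\varphi=\Lambda\varphi$. If
$g=0$, the fourth message can replace the third, so $T\varphi\ge2\xi^2\varphi$.
Thus
\begin{equation}\label{incr}
\langle\varphi\rangle_{t+1}-\langle\varphi\rangle_t
=\Lambda^{-1}\langle T\varphi-\Lambda\varphi\rangle_t
\ge\Lambda^{-1}(\xi^2-\xi)\langle\varphi_0\rangle_t,
\end{equation}
and therefore
\begin{equation}\label{summ}
\sum_{t\ge0}\langle\varphi_0\rangle_t<\infty.
\end{equation}
If $g=r\ge1$, the output against ranks $1,3$ makes $g=r-1$ and multiplies $\varphi$
by $\xi$. Hence
$\langle\varphi_{r-1}\rangle_{t+1}\ge(\xi/\Lambda)\langle\varphi_r\rangle_t$. By
induction on $r$, we get $\langle\varphi_r\rangle_t\to0$ for every $r$. Since
$\sum_r\langle\varphi_r\rangle_t\le h(0)$, it follows that
$\langle\varphi\zeta^g\rangle_t\to0$. By \eqref{small},
\begin{equation}\label{limits}
\langle\varphi\rangle_t\to h(0),\qquad
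\langle E\rangle_t-\langle F_0\rangle_t\to0.
\end{equation}

It remains to find the limit of $\langle F_0\rangle_n$. Put
$$
R_m=\Lambda^{-m}(TF_m-F_{m+1}),
$$
where $T$ acts on all $M$ coordinates. By Lemma 4,
$R_m\to(\kappa/3)(T\varphi-\Lambda\varphi)$ pointwise. We claim that
\begin{equation}\label{dom}
|R_m|\le K\varphi_0.
\end{equation}
Let $s$ be ordered. If $s_3>s_4$, then $R_m(s)=0$. If $s_1>s_3=s_4$, then
$$
\Lambda^mR_m(s)=F_m(s_1,s_2+1,s_3+1)-F_m(s_1,s_2+1,s_3).
$$
The two points on the right have the same two largest coordinates. So $G_m$ takes
the same value at both, and Lemma 4 gives \eqref{dom}. If $s_1=s_4$, all arguments
of $F_m$ and $F_{m+1}$ that occur lie in $\{s_1,s_1+1\}$. Then \eqref{dom} follows
from Lemma 4 and the bound on $G_n$ in its proof.

By telescoping,
$$
\langle F_0\rangle_n=\Lambda^{-n}F_n(0)
+\Lambda^{-1}\sum_{t=0}^{n-1}\langle R_{n-1-t}\rangle_t.
$$
In view of \eqref{summ} and \eqref{dom}, dominated convergence applies to this sum.
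Using \eqref{incr} and \eqref{limits}, we obtain
$$
\lim_{n\to\infty}\langle E\rangle_n
=\frac{\kappa}{3}\Bigl[\varphi(0)+\sum_{t\ge0}
\bigl(\langle\varphi\rangle_{t+1}-\langle\varphi\rangle_t\bigr)\Bigr]
=\frac{\kappa}{3}\,h(0).
$$
By \eqref{exact}, $P_{\rm e}(M,n,p)/\lambda^n\to\kappa h(0)/(3M)$. For $M=4$ we
have $h(0)=4$, and for $M=5$ we have \eqref{hzero}. This proves \eqref{asym}.
$\triangle$

\bigskip
\hfill{\large\sl APPENDIX}

\medskip
{\bf Proof of Theorem 3.} Give all messages after the sixth initial scores more
than $5$ below the others. They never matter, and we ignore them. Scores are
specified up to a common shift. A set of ranks determines the number $r$ of the
first six messages that lie on the same side as rank $1$, counting rank $1$ itself.

Under any strategy, each message agrees in exactly $d$ places with exactly
$\binom nd$ outputs. So the list of final scores of all pairs (message, output)
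does not depend on the strategy. The sum in \eqref{pc} uses one pair for each
output. It is therefore at most the corresponding sum over the $2^n$ pairs with the
largest scores. For each of our two priors this bound will be attained.

Call a score vector {\it perfect for length $k$} if some strategy makes exactly one
message reach score at least $k$ on each output $y^k$. The vector $(0,0,0,0)$ is
perfect for length $2$. By repetition coding, $(1,0)$ is perfect for length $2$,
and $(2,0)$ and $(1,1)$ are perfect for length $3$. Asking about the leader
together with one other message, we see in turn that $(1,0,0,0,0)$ is perfect for
length $3$ and that $(2,0,0,0,0,0)$ is perfect for length $4$.

{\it First prior: scores $(3,0,0,0,0,0)$.} There are $26+5=31$ pairs with final
score at least $5$. The bound is attained if and only if they occupy distinct
outputs and the remaining output carries a score $4$. The first question $\{1\}$
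achieves this. After the answer ``no'' we are in the perfect position
$(2,0,0,0,0,0)$, shifted by $1$. After ``yes'' the leader reaches score at least
$5$ on fifteen continuations and has score $4$ on the last one.

For an arbitrary first question, the answer in favor of the leader leaves
$15+(r-1)$ of these pairs for $16$ outputs. Hence an optimal first question has
$r\le2$.

{\it Second prior: scores $(1,1,1,1,1,1)$.} Six pairs have final score $6$, and
thirty have score $5$. The bound is attained if and only if the former occupy
distinct outputs and every output carries a score at least $5$. To achieve this,
split the messages three against three, and then ask about two of the three
leaders. After subtracting $2$ from all scores, the position contains $(1,1)$ or
$(1,0,0,0,0)$, and no other message has a positive score. Both vectors are perfect
for the remaining length $3$, so the bound is attained.

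If one side of the first question contains $j\le2$ messages, the answer in its
favor leaves only $5j+(6-j)\le14$ pairs with score at least $5$ for $16$ outputs.
Hence an optimal first question has $r=3$. This is incompatible with $r\le2$.
$\triangle$

\end{document}
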